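# Optimal State Certification under Separable Measurements via Logit Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum state certification asks whether an unknown $d$-dimensional state equals a known state or is $\varepsilon$-far from it. In the worst case, entangled measurements need $\Theta(d/\varepsilon^2)$ copies, and protocols that measure each copy once need $\Theta(d^{3/2}/\varepsilon^2)$. General unentangled protocols may return to a copy many times, and their complexity was only known to lie between these rates. We prove that it is $\Theta(d^{3/2}/\varepsilon^2)$. The lower bound holds for every separable measurement, and hence for any number of rounds of local operations and classical communication. The proof treats the outcome law as a logit composition with one expert per copy, and uses the fact that this composition is exactly normalized. We also determine the optimal testing radius at every reference state, up to a polylogarithmic factor in $d$. This closes a polynomial gap in the earlier instance-dependent bounds, even for nonadaptive measurements.

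## 1 Introduction

Testing whether data agree with a given model is a basic task of learning theory. In its quantum form, a learner knows a state $\sigma$ on $\mathbb C^d$ and receives $n$ copies of an unknown state $\rho$. It must distinguish $\rho=\sigma$ from $\|\rho-\sigma\|_1\ge\varepsilon$. The case $\sigma=I/d$ is called *mixedness testing*. Entangling many copies is expensive, so a central question is how well one can do without entanglement.

Two kinds of learner are well understood. An *unrestricted* learner measures all copies jointly and needs $\Theta(d/\varepsilon^2)$ of them in the worst case [OW15, BOW19]. A *one-pass* learner measures a copy, discards it, and moves to the next. It needs $\Theta(d^{3/2}/\varepsilon^2)$ copies, even when it chooses its measurements adaptively [BCL20, CHLL22].

An unentangled learner need not be one-pass. It can keep the copies in separate laboratories, measure them partially, compare outcomes, and measure them again. This is the model of *local operations and classical communication* (LOCC), which is contained in the class of *separable* measurements. To our knowledge, the best lower bound for either class was the unrestricted one, $\Omega(d/\varepsilon^2)$. It was therefore open whether interaction can replace entanglement in this task.

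Our approach comes from the composition of generative models. Given a background law $p_0$ and experts $p_1,\dots,p_n$, consider

$$
\hat p\;\propto\;p_0\prod_{i=1}^n\frac{p_i}{p_0}. \tag{1}
$$

Building on [BNB+25], Kumar, Bucarelli and Natale [KBN26] apply this rule to next-token distributions. They observe that when at most one expert differs from the background at each prefix, the composition follows that expert and its normalizing constant is one. LOCC transcripts have this structure. We turn the normalization into moment identities that are strong enough to replace the independence of fresh copies.

### Example: a laboratory that speaks twice

Two laboratories hold one copy each and produce three tokens.

- Laboratory 1 measures which half of the space contains its copy, and announces $y_1$.
- Laboratory 2 chooses a basis using $y_1$, measures, and announces $y_2$.
- Laboratory 1 chooses a basis of its half using $y_2$, measures, and announces $y_3$.

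Each laboratory's measurement depends on the other's outcome, so neither copy is measured first. However, changing copy 1 affects only the conditional laws of $y_1$ and $y_3$, and changing copy 2 affects only that of $y_2$. Let $p_i$ be the transcript law when only copy $i$ is changed. The law when both are changed is then exactly $p_1p_2/p_0$.

**Our Contributions**

- We show that the acceptance probability of any separable test has a small Laplacian along an explicit family of states. This makes the family hard to detect (Theorem 1).
- We prove that mixedness testing and worst-case certification take $\Theta(d^{3/2}/\varepsilon^2)$ copies under LOCC and under separable measurements (Theorem 3).
- We give a formula for the optimal radius at every $\sigma$. It is a lower bound for separable tests up to a constant, and nonadaptive tests attain it up to logarithms (Theorems 2 and 4).
- We obtain the optimal rate for purity estimation with separable measurements (Corollary 1).

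**Paper organization:** Section 2 discusses earlier work. Section 3 develops the lower bounds, and Section 4 matches them. Section 5 compares the rates with previous ones, and Section 6 concludes. Complete proofs are in Appendix B.

## 2 Related Work

**State Certification.** Bubeck, Chen and Li [BCL20] found the nonadaptive rate for mixedness testing and proved an adaptive one-pass lower bound of $\Omega(d^{4/3}/\varepsilon^2)$. Chen, Huang, Li and Liu [CHLL22] raised it to $\Omega(d^{3/2}/\varepsilon^2)$. Chen, Li and O'Donnell [CLO22] gave bounds that depend on $\sigma$, and [CHLL22] extended their lower bound to adaptive one-pass protocols. Recent work treats measurements on several copies at a time [WC26], limited communication [DSW26] and Pauli measurements [ADLY26].

The one-pass proofs condition on the past and then use a fresh copy. A separable measurement provides no such ordering, so we need a different argument. We do take two ingredients from [BCL20, CLO22]: perturbations between two groups of eigenvectors, and testing pairs of groups in random bases. Our perturbation has an added quadratic term, which lets it be much larger while remaining a state.

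**Interactive and Separable Measurements.** Separable measurements are strictly more powerful than LOCC [BDF+99]; see [CLM+14] for the relations between these classes. In classical locally private inference, revisiting users can save exponentially many samples [JMR20]. One therefore cannot assume that one-pass bounds extend. Harrow [Har24] proves lower bounds for an even larger class of measurements through approximate orthogonality of permutation operators. That property holds for $n\ll\sqrt d$, far below our range.

The product structure in (1) is also the cut-and-paste property of communication complexity [BJKS04], used for distributed estimation in [BGM+16]. Gill and Massar [GM00] use the product form of separable measurements to bound their Fisher information. As noted in [ACL+22], the analogous Fisher information arguments for classical interactive protocols do not give testing bounds. Those arguments control second moments of the scores of individual samples. We control a fourth-order quantity, the variance of the scores' total overlap.

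## 3 Theory: Composing Copies to Bound Tests

A *state* is a positive semidefinite (PSD) matrix of trace one on $\mathbb C^d$, where $d\ge2$. A *test* on $n$ copies is an operator $0\preceq M\preceq I$ on $(\mathbb C^d)^{\otimes n}$. It accepts $\rho$ with probability $\operatorname{tr}(M\rho^{\otimes n})$. We write $\|\cdot\|_1$ and $\|\cdot\|_F$ for the trace and Frobenius norms. Matrices form a real Euclidean space under $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^\dagger Y)$.

**Definition 1 (Separable test).** A test is *separable* if both $M$ and $I-M$ are finite sums of operators $A_1\otimes\dots\otimes A_n$ with every $A_i\succeq0$.

These sums form a closed convex cone. The class $\mathsf{SEP}$ of separable tests contains all randomized LOCC protocols with one copy per laboratory, and all limits of such protocols [CLM+14]. Let $\mathsf{NA}$ be the class of tests that measure each copy once, using measurements chosen in advance with shared randomness. Then

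$$
\mathsf{NA}\subseteq\text{one-pass}\subseteq\mathsf{LOCC}\subseteq\mathsf{SEP}.
$$

**Definition 2 (Testing radius).** A test *certifies $\sigma$ at radius $\varepsilon$* if it accepts $\sigma$ with probability at least $2/3$, and accepts each $\rho$ with $\|\rho-\sigma\|_1\ge\varepsilon$ with probability at most $1/3$. For a class $\mathsf C$, let $\varepsilon_n^{\mathsf C}(\sigma)$ be the infimum of the radii achieved by its $n$-copy tests.

### 3.1 Composing outcome laws under separability

Fix a separable test and diagonalize every factor in Definition 1. This gives a finite outcome set $\mathcal Y$, an accepting subset $\mathcal A$, and nonzero vectors $v_{y,i}$ with

$$
I=\sum_{y\in\mathcal Y}\bigotimes_{i=1}^n v_{y,i}v_{y,i}^\dagger,
\qquad
M=\sum_{y\in\mathcal A}\bigotimes_{i=1}^n v_{y,i}v_{y,i}^\dagger .
$$

For a positive definite *background state* $\rho$, define

$$
p_0(y)=\prod_{i=1}^n v_{y,i}^\dagger\rho\,v_{y,i},
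\qquad
P_i(y)=\frac{v_{y,i}v_{y,i}^\dagger}{v_{y,i}^\dagger\rho\,v_{y,i}} .
$$

In this subsection, expectations are over $y\sim p_0$.

**Lemma 1 (Exact composition).** *Let $p_i$ be the outcome law when copy $i$ alone is replaced by a state $\rho_i$. The outcome law under $\rho_1\otimes\dots\otimes\rho_n$ equals $p_0\prod_i(p_i/p_0)$. Consequently, for distinct indices $i_1,\dots,i_t$ and every real multilinear function $F$ of Hermitian matrices,*

$$
\mathbb E\,F(P_{i_1},\dots,P_{i_t})=F(I,\dots,I). \tag{2}
$$

Thus the $P_i$ behave as independent matrices in any expression that uses each of them at most once. Equation (2) says nothing about repeated indices. The next lemma handles them by bounding a quadratic function of $P_i$ by a linear one, twice.

**Lemma 2 (Overlap of scores).** *Let $\Gamma$ and $\Phi$ be real-linear maps from Hermitian $d\times d$ matrices to $\mathbb C^{b\times a}$ and to Hermitian $b\times b$ matrices, respectively. Put $g_i=\Gamma(P_i)$ and $Q_i=\Phi(P_i)$. Suppose that $\Gamma(I)=0$ and that, for every outcome and every $i$,*

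$$
\langle g_i,S\rangle^2\le\operatorname{tr}(S^\dagger Q_iS)\qquad\text{for all }S\in\mathbb C^{b\times a}. \tag{3}
$$

*Then $H=\sum_{i<j}\langle g_i,g_j\rangle$ satisfies $\mathbb EH=0$ and $\mathbb EH^2\le n^2\|\Phi(I)\|_F^2$.*

The bound does not depend on $a$. This is the source of the factor $\sqrt d$ between separable and entangled tests.

### 3.2 Composing along a harmonic family

We next choose alternatives for which a single copy contributes nothing to the Laplacian of the acceptance probability. Only the overlap $H$ between different copies remains.

**Definition 3 (Harmonic family).** Let $V:\mathbb C^b\to\mathbb C^d$ be an isometry and put $\Pi=VV^\dagger$. Let $K\in\mathbb C^{d\times a}$ and $m>0$. The triple $(K,V,m)$ is *admissible* for $\sigma$ if

$$
V^\dagger K=0\qquad\text{and}\qquad \sigma\succeq KK^\dagger+\frac{2m}{b}\Pi .
$$

For $G\in\mathbb C^{b\times a}$ with $\|G\|_F^2\le m$, set

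$$
\rho_G=\sigma-KK^\dagger+(K+VG)(K+VG)^\dagger-\frac{\|G\|_F^2}{b}\Pi . \tag{4}
$$

**Theorem 1 (Indistinguishability).** *Let $(K,V,m)$ be admissible for $\sigma$. Every $\rho_G$ is a state. If $G$ is uniform on the sphere $\|G\|_F^2=m$, then every separable test on $n$ copies satisfies*

$$
\left|\,\mathbb E_G\operatorname{tr}(M\rho_G^{\otimes n})-\operatorname{tr}(M\sigma^{\otimes n})\right|\le\frac{2nm}{a\sqrt b}.
$$

*Proof sketch.* The entries of $\rho_G$ are harmonic polynomials in $G$. By the product rule, the Laplacian of the acceptance probability is $2\,\mathbb E[\mathbf 1_{\mathcal A}H]$, where the background is $\rho_G$ and $g_i$ is the score of expert $i$. Lemma 2 bounds its absolute value by $8n\sqrt b$ throughout the ball. The mean value inequality then compares the centre with the sphere. Appendix B.2 gives the details.

### 3.3 A lower bound at every reference state

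Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sigma$, and define

$$
\psi_n(\sigma)=\max_{1\le r\le s\le d}\ \sqrt{\,r\lambda_r\,\min\Big\{s\lambda_s,\ \frac{r\sqrt s}{n}\Big\}} . \tag{5}
$$

**Theorem 2 (Separable lower bound).** *For every state $\sigma$ and every $n\ge1$,*

$$
\varepsilon_n^{\mathsf{SEP}}(\sigma)\ge\psi_n(\sigma)/51 .
$$

*Proof sketch.* Place $K$ on about half of the top $r$ eigenvectors, and place $V$ on the rest of the top $s$. Admissibility allows $m$ of order $s\lambda_s$. Theorem 1 hides the perturbation for $m$ up to order $r\sqrt s/n$. A typical $\rho_G$ is at distance at least of order $\sqrt{r\lambda_rm}$ from $\sigma$. The case $s=1$ needs a separate two-point argument. See Appendix B.3.

### 3.4 Purity estimation

The same family gives a lower bound for the purity $\operatorname{tr}\rho^2$.

**Corollary 1 (Purity).** *Let $0<\varepsilon\le1/8$. A separable test that distinguishes $I/d$ from all states with $\operatorname{tr}\rho^2\ge1/d+\varepsilon$, with error at most $1/3$, uses at least $\sqrt d/(48\varepsilon)$ copies.*

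Estimating purity to additive error $\varepsilon$ also needs $\Omega(1/\varepsilon^2)$ copies, since it includes estimating the bias of a coin near $3/4$. The nonadaptive single-copy estimator of [ALL22] uses $O(\sqrt d/\varepsilon+1/\varepsilon^2)$ copies. It is therefore optimal among separable measurements, for $\varepsilon$ below an absolute constant. The term $\sqrt d/\varepsilon$ was obtained in [GHYZ24] for protocols that repeat one projective measurement.

## 4 State Certification

We now match the lower bounds with nonadaptive tests. The tool is a version of the random-basis test of [BCL20, CLO22], which we prove in Appendix B.4 for completeness.

**Lemma 3 (Testing on a subspace).** *Let $R$ be a projector of rank $D$, let $\mu>0$ satisfy $\operatorname{tr}(R\sigma)\le\mu$, let $N\ge1$ be an integer, and let $0<\delta\le1/3$. There is a test in $\mathsf{NA}$ on $O(N\log(1/\delta))$ copies that accepts $\sigma$ with probability at least $1-\delta$. It rejects $\rho$ with probability at least $1-\delta$ whenever*

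$$
\operatorname{tr}(R\rho)\le\mu\qquad\text{and}\qquad\|R(\rho-\sigma)R\|_F^2\ge2\mu\sqrt D/N .
$$

### 4.1 Certification: Worst Case

**Theorem 3 (Interaction does not replace entanglement).** *Let $d\ge2$ and $0<\varepsilon<1/51$. Every separable test that certifies $I/d$ at radius $\varepsilon$ uses*

$$
n\ge\frac{d^{3/2}}{2601\,\varepsilon^2}
$$

*copies. Hence mixedness testing and worst-case certification have copy complexity $\Theta(d^{3/2}/\varepsilon^2)$ in both $\mathsf{LOCC}$ and $\mathsf{SEP}$.*

*Proof.* Taking $r=s=d$ in (5) gives $\psi_n(I/d)^2\ge\min\{1,d^{3/2}/n\}$, so Theorem 2 gives the lower bound. For the known upper bound, apply Lemma 3 with $R=I$, $\mu=1$, $\delta=1/3$ and $N=\lceil2d^{3/2}/\varepsilon^2\rceil$, and use $\|X\|_F^2\ge\|X\|_1^2/d$. ∎

### 4.2 Certification: General Case

**Theorem 4 (Optimal radius at every state).** *There is an absolute constant $C$ such that, for all $d\ge2$, all $n\ge1$ and all states $\sigma$,*

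$$
\frac{\psi_n(\sigma)}{51}\le\varepsilon_n^{\mathsf{SEP}}(\sigma)\le\varepsilon_n^{\mathsf{NA}}(\sigma)\le C(\log d)^4\,\psi_n(\sigma).
$$

*Proof sketch.* Group the eigenvectors dyadically by index. Check that no group has too much mass, and run Lemma 3 on each pair of groups. A block of $\rho-\sigma$ then obeys two bounds. Positivity of $\rho$ gives the first term of the minimum in (5), and the Frobenius test gives the second. See Appendix B.5.

So at no reference state can a separable test improve on the nonadaptive radius by more than a polylogarithmic factor.

## 5 Comparison with Earlier Bounds

Up to logarithms, the instance-dependent bounds of [CLO22, CHLL22] have the form

$$
\sqrt{\operatorname{rank}\sigma'}\;\big(\operatorname{tr}\sqrt{\sigma'}\big)^2/\varepsilon^2 ,
$$

where $\sigma'$ is obtained by discarding small eigenvalues of $\sigma$. The lower bound discards mass about $\varepsilon$, while the upper bound discards mass about $\varepsilon^2$. Theorem 4 shows that neither rule gives the right answer in general.

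Let $\sigma_*$ have one eigenvalue $1-d^{-1/2}$, with the remaining mass spread evenly. For $n\ge d$, the pairs with $r=1$ contribute $\Theta(d^{1/4}/\sqrt n)$ to (5). The pairs with $r\ge2$ contribute $O(d^{-1/2})$. Certifying $\sigma_*$ at radius $d^{-1/3}$ therefore takes $d^{7/6}$ copies, up to logarithms.

**Table 1.** Copy complexities. Constants are suppressed, and so are logarithms in the second row.

| Task | Measurements | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|---|
| $I/d$ at radius $\varepsilon$ | $\mathsf{LOCC}$, $\mathsf{SEP}$ | $d/\varepsilon^2$ | $d^{3/2}/\varepsilon^2$ | $d^{3/2}/\varepsilon^2$ |
| $\sigma_*$ at radius $d^{-1/3}$ | $\mathsf{NA}$ through $\mathsf{SEP}$ | $d^{2/3}$ | $d^{5/3}$ | $d^{7/6}$ |

## 6 Conclusion

The refined outcome law of a separable measurement is an exactly normalized composition of single-copy experts. This forces the acceptance probability to be nearly harmonic along a suitable family of states. As a result, no amount of classical interaction between copies lowers the worst-case cost of certification below order $d^{3/2}/\varepsilon^2$. The same argument identifies the testing radius at every reference state up to logarithms.

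**Limitations.** Theorem 3 is tight up to constants, but Theorem 4 leaves a polylogarithmic gap in the radius. Each laboratory holds one copy. The proof does not cover laboratories that jointly measure several copies, because tensor powers of $\rho_G$ are not harmonic. It also does not cover the larger class of tests with positive partial transposes.

## A Notation

| Symbol | Meaning |
|---|---|
| $\sigma,\ \lambda_r,\ e_r$ | Reference state, its decreasing eigenvalues, and orthonormal eigenvectors |
| $\mathcal Y,\ \mathcal A$ | Refined outcomes and accepting outcomes |
| $p_0,\ p_i$ | Background law and law of expert $i$ |
| $P_i$ | Rank-one effect on copy $i$, normalized against the background |
| $g_i,\ H$ | Score of expert $i$ and total overlap of the scores |
| $K,V,m,\ \rho_G$ | Admissible triple and its harmonic family |
| $\Delta$ | Laplacian in the $2ab$ real coordinates of $G$ |
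| $\psi_n$ | The rate in (5) |

## B Main Theory

### B.1 Composition and overlap

**Proof of Lemma 1.** Replacing copy $i$ multiplies the probability of $y$ by $\operatorname{tr}(\rho_iP_i(y))$. Replacing all copies multiplies it by the product of these factors. This proves the first claim.

The composed law has total mass one, so

$$
\mathbb E\prod_{i=1}^n\operatorname{tr}(X_iP_i)=\prod_{i=1}^n\operatorname{tr}X_i
$$

whenever all $X_i$ are states. Both sides are multilinear, and states span the Hermitian matrices over $\mathbb R$. The identity therefore holds for all Hermitian $X_i$.

Taking $X_i=\rho$ removes index $i$ from both sides, since $\operatorname{tr}(\rho P_i)=1$. This proves (2) for products of linear functionals. Every multilinear $F$ is a linear combination of such products. ∎

**Proof of Lemma 2.** The right side of (3) is nonnegative for all $S$, so $Q_i\succeq0$. For $\xi\in\mathbb C^b$, substituting $S=\xi\xi^\dagger g_i$ gives $\|g_i^\dagger\xi\|^4\le(\xi^\dagger Q_i\xi)\|g_i^\dagger\xi\|^2$. Hence

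$$
g_ig_i^\dagger\preceq Q_i. \tag{6}
$$

For a pair $e=\{i,j\}$, write $h_e=\langle g_i,g_j\rangle$. By (2) and $\Gamma(I)=0$, we have $\mathbb Eh_e=0$, and $\mathbb Eh_eh_{e'}=0$ whenever $e$ and $e'$ are disjoint. In particular, $\mathbb EH=0$.

Let $S_i=\sum_{j\ne i}g_j$. Then

$$
\sum_i\langle g_i,S_i\rangle^2=\sum_{e,e'}|e\cap e'|\,h_eh_{e'}
=\sum_{e\cap e'\ne\emptyset}h_eh_{e'}+\sum_eh_e^2 .
$$

Take expectations and apply (3) outcome by outcome, with $S=S_i$:

$$
\mathbb EH^2\le\sum_i\mathbb E\langle g_i,S_i\rangle^2
\le\sum_i\sum_{j,l\ne i}\mathbb E\operatorname{Re}\operatorname{tr}(g_j^\dagger Q_ig_l).
$$

A term with $j\ne l$ is trilinear in $P_i,P_j,P_l$, so it vanishes by (2). For $j=l$, (6) and $Q_i\succeq0$ give

$$
\mathbb E\operatorname{tr}(Q_ig_jg_j^\dagger)\le\mathbb E\operatorname{tr}(Q_iQ_j)=\|\Phi(I)\|_F^2,
$$

where the equality is again (2). There are $n(n-1)$ such terms. ∎

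### B.2 The harmonic family

**Proof of Theorem 1.**

*Step 1: the family consists of states.* Write $W=K+VG$. Since $V^\dagger K=0$, we have $\|W\|_F^2=\|K\|_F^2+\|G\|_F^2$, and so $\operatorname{tr}\rho_G=1$. On the ball $\|G\|_F^2\le m$,

$$
\rho_G\succeq\Big(\sigma-KK^\dagger-\frac{2m}b\Pi\Big)+WW^\dagger+\frac mb\Pi , \tag{7}
$$

and all three summands are PSD.

Admissibility places the ranges of $K$ and $V$ in the support of $\sigma$. Compressing each tensor factor to that support preserves separability and the acceptance probabilities of all $\rho_G$. We may therefore assume $\sigma\succ0$.

If $\rho_Gu=0$, then (7) gives $\Pi u=0$ and $W^\dagger u=0$, hence $K^\dagger u=0$. The first summand then gives $\sigma u=0$, so $u=0$. Thus $\rho_G\succ0$ throughout the ball.

*Step 2: the Laplacian.* We have $\Delta(GG^\dagger)=4aI_b$ and $\Delta\|G\|_F^2=4ab$. The other terms of (4) are affine in $G$, so $\Delta\rho_G=4a\Pi-4a\Pi=0$. Put

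$$
f_{y,i}(G)=v_{y,i}^\dagger\rho_Gv_{y,i},\qquad
q(G)=\operatorname{tr}(M\rho_G^{\otimes n})=\sum_{y\in\mathcal A}\prod_if_{y,i}(G).
$$

Each $f_{y,i}$ is harmonic, and is positive on the ball. Fix $G$ in the ball and take $\rho_G$ as the background state. Differentiating (4) shows that $\nabla\log f_{y,i}=\Gamma(P_i(y))$, where

$$
\Gamma(P)=2V^\dagger PW-\frac2b\operatorname{tr}(\Pi P)\,G .
$$

Note that $\Gamma(I)=2G-2G=0$. With $g_i$ and $H$ as in Lemma 2, the product rule gives

$$
\Delta q(G)=2\,\mathbb E[\mathbf 1_{\mathcal A}H]. \tag{8}
$$

*Step 3: condition (3).* Write $P_i=uu^\dagger$, so that $u^\dagger\rho_Gu=1$. Put $x=V^\dagger u$ and $w=W^\dagger u$. Then

$$
g_i=2\Big(xw^\dagger-\frac{\|x\|^2}bG\Big),\qquad
\|w\|^2+\frac mb\|x\|^2\le1,
$$

where the inequality follows from (7). For any $S$, Cauchy–Schwarz gives

$$
\frac{|\langle g_i,S\rangle|}2
\le\|w\|\,\|S^\dagger x\|+\frac{\sqrt m\,\|x\|}{\sqrt b}\cdot\frac{\|x\|\,\|S\|_F}{\sqrt b}
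\le\Big(\|S^\dagger x\|^2+\frac{\|x\|^2}b\|S\|_F^2\Big)^{1/2}.
$$

So (3) holds for the linear map

$$
\Phi(P)=4\Big(V^\dagger PV+\frac{\operatorname{tr}(\Pi P)}bI_b\Big),\qquad\Phi(I)=8I_b .
$$

Lemma 2 gives $\mathbb EH=0$ and $\mathbb EH^2\le64n^2b$. By (8),

$$
|\Delta q(G)|=\big|\mathbb E[(2\cdot\mathbf 1_{\mathcal A}-1)H]\big|\le8n\sqrt b .
$$

*Step 4: averaging.* The last bound holds at every point of the ball. Both functions

$$
\frac{8n\sqrt b}{4ab}\|G\|_F^2\pm q(G)
$$

are therefore subharmonic there. Their values at zero are at most their averages over the sphere. Hence $|\mathbb E_Gq(G)-q(0)|\le2nm/(a\sqrt b)$. Since $\rho_G=\sigma$ at $G=0$, the theorem follows. ∎

### B.3 Lower bounds

**Proof of Theorem 2.** We treat each pair $(r,s)$ in (5). Pairs with $\lambda_s=0$ contribute nothing.

*Case $s\ge2$.* Let $a=\max\{1,\lfloor r/2\rfloor\}$ and $b=s-a$. Then $r/3\le a\le r$ and $b\ge s/2\ge a$. Set

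$$
K=\sqrt{\lambda_r}\,[e_1\cdots e_a],\qquad V=[e_{a+1}\cdots e_s],\qquad
m=\min\Big\{\frac{b\lambda_s}2,\ \frac{a\sqrt b}{10n}\Big\}.
$$

This triple is admissible, and the bound in Theorem 1 is at most $1/5$.

The matrix $\rho_G-\sigma$ has $\sqrt{\lambda_r}\,G$ as an off-diagonal block, so $\|\rho_G-\sigma\|_1\ge\sqrt{\lambda_r}\,\|G\|_1$. Lubkin's formula for the average purity of a random bipartite pure state [Lub78] gives

$$
\mathbb E_G\operatorname{tr}\big[(GG^\dagger)^2\big]=m^2\,\frac{a+b}{ab+1}\le\frac{2m^2}a .
$$

Hölder's inequality for the singular values gives $m^3\le\|G\|_1^2\operatorname{tr}[(GG^\dagger)^2]$. By Markov's inequality, with probability at least $9/10$,

$$
\|\rho_G-\sigma\|_1^2\ge a\lambda_rm/20 .
$$

A test certifying $\sigma$ at radius at most $\sqrt{a\lambda_rm/20}$ would thus have an acceptance gap of at least $2/3-1/3-1/10>1/5$. This contradicts Theorem 1. Since $m\ge\frac1{43}\min\{s\lambda_s,r\sqrt s/n\}$, we obtain

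$$
\varepsilon_n^{\mathsf{SEP}}(\sigma)^2\ge\frac{r\lambda_r}{2580}\min\Big\{s\lambda_s,\frac{r\sqrt s}n\Big\},
$$

and $2580<51^2$.

*Case $r=s=1$.* If $\lambda_2\ge\lambda_1/2$, the pair $(1,2)$ contributes at least as much and has already been treated. Otherwise, let $U$ rotate the plane of $e_1,e_2$ by the acute angle $\theta$ with

$$
\sin^2\theta=\tfrac1{40}\min\{1,\ 1/(n\lambda_1)\}.
$$

The state $\rho=U\sigma U^\dagger$ satisfies

$$
\|\rho-\sigma\|_1=2(\lambda_1-\lambda_2)\sin\theta\ge\sqrt{\lambda_1\min\{\lambda_1,1/n\}/40}.
$$

Applying $U$ to a purification of $\sigma$ gives a purification of $\rho$. Their inner product is

$$
\operatorname{tr}(U\sigma)=1-(\lambda_1+\lambda_2)(1-\cos\theta)\ge1-2\lambda_1\sin^2\theta\ge1-\frac1{20n}.
$$

Any test on $n$ copies therefore has an acceptance gap of at most $\sqrt{1-(1-1/(20n))^{2n}}\le\sqrt{1/10}<1/3$. So no test certifies $\sigma$ at radius $\|\rho-\sigma\|_1$. ∎

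**Proof of Corollary 1.** Let $\sigma=I/d$, and recall that $\operatorname{tr}\rho^2-1/d=\|\rho-\sigma\|_F^2$.

If $\varepsilon\ge1/(4d)$, take $K=0$, $V=I$, $b=d$, $m=1/2$ and $a=\lfloor1/(8\varepsilon)\rfloor$. This triple is admissible, and $1/(16\varepsilon)\le a\le d/2$. Since $GG^\dagger$ has rank at most $a$, every $G$ on the sphere satisfies

$$
\|\rho_G-\sigma\|_F^2\ge m^2\Big(\frac1a-\frac1d\Big)\ge\frac1{8a}\ge\varepsilon .
$$

Theorem 1 gives $1/3\le n/(a\sqrt d)$, so $n\ge\sqrt d/(48\varepsilon)$.

If $\varepsilon<1/(4d)$, take $a=\lfloor d/2\rfloor$, $b=d-a$, $K=d^{-1/2}[e_1\cdots e_a]$, $V=[e_{a+1}\cdots e_d]$ and $m=d\varepsilon/2$. This triple is admissible because $2m/b\le2\varepsilon<1/d$. The two off-diagonal blocks give $\|\rho_G-\sigma\|_F^2\ge2m/d=\varepsilon$. Theorem 1 gives $1/3\le3\sqrt2\,n\varepsilon/\sqrt d$, which is stronger than required. ∎

### B.4 Testing on a subspace

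**Proof of Lemma 3.** Draw a Haar-random orthonormal basis $u_1,\dots,u_D$ of the range of $R$. Measure $2N$ copies in this basis, with the extra outcome $I-R$. For $l\le D$, let

$$
p_l=u_l^\dagger\rho u_l,\qquad p^\sigma_l=u_l^\dagger\sigma u_l,\qquad z=p-p^\sigma .
$$

Let $\hat p,\hat p'\in\mathbb R^D$ be the empirical frequencies in the two halves of the sample, and put $T=\langle\hat p-p^\sigma,\hat p'-p^\sigma\rangle$.

Given the basis, $\hat p$ and $\hat p'$ are independent, with mean $p$ and covariance $\Sigma\preceq\operatorname{diag}(p)/N$. Thus $T$ has conditional mean $\|z\|^2$ and conditional second moment

$$
\|z\|^4+2z^\top\Sigma z+\operatorname{tr}\Sigma^2\le\big(\|z\|^2+\|p\|/N\big)^2. \tag{9}
$$

Put $X=R(\rho-\sigma)R$ and $\kappa=\operatorname{tr}X^2+(\operatorname{tr}X)^2$. The standard moment formula for a uniform unit vector $u\in\mathbb C^D$ is

$$
\mathbb E(u^\dagger Xu)^t=\frac{\sum_{\pi\in S_t}\prod_{\text{cycles }c\text{ of }\pi}\operatorname{tr}X^{|c|}}{D(D+1)\cdots(D+t-1)} .
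$$

Applying it with $t=2$ to $X$ and to $R\rho R$ gives

$$
\tau:=\mathbb ET=\frac\kappa{D+1}\ge\frac{\|X\|_F^2}{2D},\qquad\mathbb E\|p\|^2\le\frac{2\mu^2}D .
$$

Since $|\operatorname{tr}X^j|\le\kappa^{j/2}$ for all $j\ge1$, the case $t=4$ gives $\mathbb E\|z\|^4\le D^2\,\mathbb E(u^\dagger Xu)^4\le24\tau^2$.

Let $h=\mu/(N\sqrt D)$. By (9), $\mathbb ET^2\le48\tau^2+4h^2$. A median of means of $O(\log(1/\delta))$ independent repetitions therefore estimates $\tau$ to within $(\tau+h)/4$, with probability at least $1-\delta$. Reject when the estimate is at least $h/2$.

If $\rho=\sigma$, then $\tau=0$, and an accurate estimate is at most $h/4$. If $\|X\|_F^2\ge2\mu\sqrt D/N$, then $\tau\ge h$, and an accurate estimate is at least $h/2$. ∎

### B.5 The general upper bound

**Proof of Theorem 4.** The first inequality is Theorem 2, and the second follows from $\mathsf{NA}\subseteq\mathsf{SEP}$. We prove the third.

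Let $L=\lfloor\log_2d\rfloor+1$. For $0\le j<L$, let $R_j$ project onto the eigenvectors with indices in $[2^j,2^{j+1})$, and put $\mu_j=2^j\lambda_{2^j}$. Then $\operatorname{tr}(R_j\sigma)\le\mu_j$, so some $\mu_j$ is at least $1/L$. For every integer $N\ge1$ and all $l\le k$, (5) gives

$$
\psi_N^2\ge\mu_l\min\Big\{\mu_k,\frac{2^{l+k/2}}N\Big\},
\qquad\text{and hence}\qquad
\psi_N^2\ge\frac1L\min\Big\{\frac1L,\frac1N\Big\}. \tag{10}
$$

*The test.* Fix an integer $N\ge L$, and put $\nu_j=\mu_j+1/N$ and $\delta=1/(6L^2)$. Run the following subtests on separate copies, and reject if any of them rejects.

1. For each $j$, measure $\{R_j,I-R_j\}$ on $O(N\log(1/\delta))$ copies. Reject if the frequency of $R_j$ exceeds $3\nu_j/2$. Since $\nu_j\ge1/N$, Chernoff's bound gives error at most $\delta$, both when $\rho=\sigma$ and when $\operatorname{tr}(R_j\rho)>2\nu_j$.
2. For each $j\le k$, run Lemma 3 on the span of groups $j$ and $k$, with $\mu=4\max\{\nu_j,\nu_k\}$.

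There are at most $2L^2$ subtests, so $\sigma$ is accepted with probability at least $2/3$. The test is nonadaptive and uses at most $C_1L^3N$ copies, for an absolute constant $C_1\ge1$.

*Soundness.* Suppose that $\rho$ is accepted with probability greater than $1/3$. Then $\operatorname{tr}(R_j\rho)\le2\nu_j$ for all $j$. Consequently, the mass condition of Lemma 3 holds in every subtest of the second kind, and its Frobenius condition must fail.

Fix $j\le k$ and put $X_{jk}=R_j(\rho-\sigma)R_k$. Choose $l\in\{j,k\}$ with the larger $\nu_l$. The tested subspace has dimension at most $2^{k+1}$, and $X_{jk}$ has rank at most $2^j\le2^l$. Therefore

$$
\|X_{jk}\|_1^2\le2^l\|X_{jk}\|_F^2\le12\,\nu_l\,\frac{2^{l+k/2}}N .
$$

For any state $\omega$, we also have

$$
\|R_j\omega R_k\|_1\le\|R_j\omega^{1/2}\|_F\,\|\omega^{1/2}R_k\|_F=\sqrt{\operatorname{tr}(R_j\omega)\operatorname{tr}(R_k\omega)} .
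$$

Applying this to $\rho$ and $\sigma$ gives $\|X_{jk}\|_1^2\le9\nu_j\nu_k\le9\nu_l\nu_k$. Combining the two bounds with (10),

$$
\|X_{jk}\|_1^2\le12\,\nu_l\min\Big\{\nu_k,\frac{2^{l+k/2}}N\Big\}
\le12\Big(\psi_N^2+\frac{\mu_l}N+\frac{\mu_k}N+\frac1{N^2}\Big).
$$

Each term in the last parentheses is at most $\psi_N^2$. For $1/N^2$, this follows from the second part of (10) and $N\ge L$. If $\mu_i<1/N$, then $\mu_i/N\le1/N^2$. If $\mu_i\ge1/N$, apply the first part of (10) with both indices equal to $i$.

Thus $\|X_{jk}\|_1^2\le48\psi_N^2$. The blocks with $j>k$ are adjoints of these, so summing over all blocks gives $\|\rho-\sigma\|_1<7L^2\psi_N$. The test certifies $\sigma$ at radius $7L^2\psi_N$.

*Choice of $N$.* Take $N=\lfloor n/(C_1L^3)\rfloor$. If $N\ge L$, then (5) gives $\psi_N\le\sqrt{n/N}\,\psi_n$, so the radius is $O(L^{7/2}\psi_n)$.

If $N<L$, then $n<C_1L^4$, and (10) gives $\psi_n^2\ge1/(C_1L^5)$. In this case the claim follows from the trivial bound $\varepsilon_n^{\mathsf{NA}}(\sigma)\le2$, for a large enough $C$. ∎
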